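# A direct convergence proof for proximal methods in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonnel, Iusem and Svaiter introduced an exact and an inexact proximal method for minimizing a map from a Hilbert space to a Banach space, ordered by a closed, convex and pointed cone $C$ with nonempty interior. They proved that the iterates converge weakly to a weakly efficient point, provided that the map is proper, $C$-convex and positively lower semicontinuous, the initial section is $C$-complete and the regularization parameters are bounded. We give a short proof of this theorem for both methods. One elementary inequality yields both the convergence of the iterates and the weak efficiency of their limit. No scalarization theorem, subdifferential calculus or compactness in the dual space is needed. The same proof works whenever the reciprocals of the regularization parameters have divergent sum, and it allows the relative error tolerance to equal 1.

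## 1 Introduction

Let $X$ be a real Hilbert space, and let $Y$ be a real Banach space ordered by a closed, convex and pointed cone $C$ with nonempty interior. Write $y\preceq_C y'$ when $y'-y\in C$, and $y\prec_C y'$ when $y'-y\in \mathrm{int}(C)$. Given $F:X\to Y\cup\{+\infty_C\}$, we look for a weakly efficient point, that is, an $a\in X$ such that $F(x)\prec_C F(a)$ holds for no $x\in X$.

For a scalar convex function $f$, the proximal point method of Martinet [10] and Rockafellar [13] obtains $x_{n+1}$ by minimizing $f+\frac{\alpha_n}{2}\|\cdot-x_n\|^2$, where $\alpha_n>0$. If $f$ is proper and lower semicontinuous, has minimizers, and $\sum_n 1/\alpha_n=\infty$, then the iterates converge weakly to a minimizer [6]. Inexact versions with a relative error criterion go back to Solodov and Svaiter [14].

Bonnel, Iusem and Svaiter [5] carried the method over to vector optimization. Their exact algorithm accepts as $x_{n+1}$ any weakly efficient point of

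$$F_n(x)=F(x)+\frac{\alpha_n}{2}\|x-x_n\|^2e_n \tag{1}$$

on the set

$$\Omega_n=\{x\in X: F(x)\preceq_C F(x_n)\}, \tag{2}$$

where $e_n$ is a unit vector in $\mathrm{int}(C)$. Their inexact algorithm solves a scalarized subproblem up to a relative error $\sigma<1$. Their main result ([5], Theorems 2 and 3) states that both algorithms converge weakly to a weakly efficient point. It assumes that $F$ is proper, $C$-convex and positively lower semicontinuous, that $\{\alpha_n\}$ is bounded, and that the completeness condition (A) of Section 3 holds.

The proof in [5] attaches a functional $z_n\in Y^*$ to each exact step by means of a scalarization theorem. It then writes first order optimality conditions for the scalar problem, and deduces Fejér monotonicity and $x_{n+1}-x_n\to0$. To show that the limit is weakly efficient, it takes a weak\* cluster point of $\{z_n\}$, proves that this point is not zero, and passes to the limit in the optimality conditions.

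Several other analyses have appeared since. Bento, Ferreira and Pereira [4] use a nonlinear scalarization, which selects one particular next iterate. Their proof, for maps from a finite dimensional Hadamard manifold to $\mathbb{R}^m$, relies on a subdifferential sum rule and on a compact set of dual generators of $C$. In [3] and [2], scalarization is replaced by multiplier rules of Fritz John type, in order to treat nonconvex locally Lipschitz maps into $\mathbb{R}^m$ with the componentwise order. Closest to our argument are the analyses of gradient-type methods by Tanabe, Fukuda and Yamashita [15] and by Chen, Tang and Yang [7]. They sum a scalarized distance inequality over the iterations, as Güler [9] did in the scalar case, and work with averages of the multipliers.

Our observation is that the distance inequality can be stated in terms of the order alone. For every $\delta\ge0$, a step of either algorithm satisfies

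$$F(x)+\delta e_n\preceq_C F(x_{n+1})\quad\Longrightarrow\quad \|x_{n+1}-x\|^2+\frac{2\delta}{\alpha_n}\le\|x_n-x\|^2. \tag{3}$$

For the exact algorithm, this follows by testing the definition of weak efficiency along a segment. With $\delta=0$, (3) is Fejér monotonicity, which gives weak convergence. With $\delta>0$, it says that a point strictly better than the limit would have its squared distance to the iterates reduced by $2\delta/\alpha_n$ at every step, and this cannot go on forever. Thus there are no multipliers to produce, normalize, average or pass to the limit, and we never need to show that $x_{n+1}-x_n\to0$.

The individual devices are classical. Perturbation along a segment is the usual way of characterizing proximal points [1], and it appears after scalarization in Proposition 1 of [5]. The use of the set $\bigcap_n\Omega_n$ comes from [5], the uniqueness argument for weak cluster points is Opial's [12], and the summation is that of [9] and [15]. What we contribute is the formulation (3), its direct proof, and the resulting reduction of the theorem to these devices.

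Section 2 fixes the notation. Sections 3 and 4 treat the exact and the inexact algorithm, and Section 5 contains some complements. References to the statements and proofs of [5] follow its preprint of June 12, 2003.

## 2 The problem and basic notation

The spaces $X$ and $Y\ne\{0\}$ and the cone $C$ are as in Section 1. We use $\langle\cdot,\cdot\rangle$ for the inner product of $X$ and for the pairing of $Y$ with $Y^*$, and we put

$$C^+=\{z\in Y^*:\langle y,z\rangle\ge0\ \ \forall\, y\in C\}.$$

The element $+\infty_C$ is strictly larger than every element of $Y$, and $\langle+\infty_C,z\rangle=+\infty$ for $z\in C^+\setminus\{0\}$.

The map $F$ is *proper* if $\mathrm{dom}(F)=\{x:F(x)\in Y\}$ is nonempty. It is *$C$-convex* if

$$F((1-t)x+tx')\preceq_C(1-t)F(x)+tF(x')$$

for all $x,x'\in\mathrm{dom}(F)$ and $t\in[0,1]$. It is *positively lower semicontinuous* if $\langle F(\cdot),z\rangle$ is lower semicontinuous for each $z\in C^+\setminus\{0\}$. A point $a\in S\subset X$ is *weakly efficient for a map $G$ on $S$* if no $x\in S$ satisfies $G(x)\prec_C G(a)$. When $G=F$ and $S=X$ we just say that $a$ is weakly efficient.

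We need three elementary facts.

(a) If $y\preceq_C y'\prec_C y''$ or $y\prec_C y'\preceq_C y''$, then $y\prec_C y''$, because $C+\mathrm{int}(C)\subset\mathrm{int}(C)$.

(b) If $c\in\mathrm{int}(C)$ and $z\in C^+\setminus\{0\}$, then $\langle c,z\rangle>0$, because the nonzero functional $z$ is nonnegative on a ball centered at $c$.

(c) Since $C$ is pointed, $C\neq Y$. Separating points from the closed convex cone $C$, we see that $C^+\ne\{0\}$ and that, for $y\in Y$,

$$\{x:F(x)\preceq_C y\}=\bigcap_{z\in C^+\setminus\{0\}}\{x:\langle F(x),z\rangle\le\langle y,z\rangle\}.$$

If $F$ is $C$-convex and positively lower semicontinuous, this set is therefore closed and convex, hence weakly closed.

The indicator function $I_S$ equals $0$ on $S$ and $+\infty$ elsewhere. For a proper convex $f:X\to\mathbb{R}\cup\{+\infty\}$ and $\varepsilon\ge0$, we set

$$\partial_\varepsilon f(x)=\{u\in X: f(x')\ge f(x)+\langle u,x'-x\rangle-\varepsilon\ \ \forall\,x'\in X\}.$$

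This set is empty when $f(x)=+\infty$.

The following classical result of Moreau ([11]; see also [1], Chapter 12) is used only to show that the iterates exist.

**Theorem 1.** *Let $f:X\to\mathbb{R}\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $a\in X$ and $\gamma>0$. Then $f+\frac\gamma2\|\cdot-a\|^2$ has a unique minimizer $p$, and $\gamma(a-p)\in\partial_0f(p)$.*

## 3 The exact proximal algorithm

Fix positive numbers $\alpha_n$ and unit vectors $e_n\in\mathrm{int}(C)$, for $n\ge0$. With $F_n$ and $\Omega_n$ given by (1) and (2), the algorithm **ALG1** of [5] runs as follows.

**Initialization:** Pick $x_0\in\mathrm{dom}(F)$.

**Stopping rule:** If $x_n$ is weakly efficient, all later iterates equal $x_n$.

**Iterative step:** Otherwise, $x_{n+1}$ is any weakly efficient point for $F_n$ on $\Omega_n$.

The $C$-completeness of the initial section $(F(x_0)-C)\cap F(X)$ is the following condition.

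**(A)** Whenever $a_0=x_0$ and $F(a_{n+1})\preceq_C F(a_n)$ for all $n$, some $a\in X$ satisfies $F(a)\preceq_C F(a_n)$ for all $n$.

**Theorem 2.** *Let $F$ be proper, $C$-convex and positively lower semicontinuous. Assume that (A) holds and that $\sum_n1/\alpha_n=\infty$, as is the case when $\{\alpha_n\}$ is bounded. Then **ALG1** is well defined, and every sequence that it generates converges weakly to a weakly efficient point.*

*Proof.* **Step 1: the iterates exist.** Given $x_n\in\mathrm{dom}(F)$, take any $z\in C^+\setminus\{0\}$. The function $f=\langle F(\cdot),z\rangle+I_{\Omega_n}$ is proper, convex and lower semicontinuous by (c), and $\gamma=\alpha_n\langle e_n,z\rangle$ is positive by (b). Theorem 1, with $a=x_n$, gives a minimizer $p$ of $\langle F_n(\cdot),z\rangle$ on $\Omega_n$. By (b), $p$ is weakly efficient for $F_n$ on $\Omega_n$. So the iterative step can be performed, and any outcome of it lies in $\Omega_n\subset\mathrm{dom}(F)$.

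If the stopping rule ever applies, there is nothing more to prove, so assume that it does not. Since $x_{n+1}\in\Omega_n$, we have $\Omega_{n+1}\subset\Omega_n$ for all $n$.

**Step 2: proof of (3).** Suppose that $\delta\ge0$ and $F(x)+\delta e_n\preceq_C F(x_{n+1})$. For $t\in(0,1]$ put $u_t=x_{n+1}+t(x-x_{n+1})$. By $C$-convexity,

$$F(u_t)\preceq_C F(x_{n+1})-t\delta e_n .$$

In particular $u_t\in\Omega_n$. Adding $\frac{\alpha_n}{2}\|u_t-x_n\|^2e_n$ to both sides and expanding the square on the right, we obtain

$$F_n(u_t)\preceq_C F_n(x_{n+1})+t\Big[\alpha_n\langle x_{n+1}-x_n,x-x_{n+1}\rangle-\delta+\frac{t\alpha_n}{2}\|x-x_{n+1}\|^2\Big]e_n .$$

If the bracket were negative, (a) would give $F_n(u_t)\prec_C F_n(x_{n+1})$, contrary to the choice of $x_{n+1}$. So it is nonnegative, and letting $t\to0$ we get

$$\delta\le\alpha_n\langle x_{n+1}-x_n,x-x_{n+1}\rangle. \tag{4}$$

Now (3) follows from the identity

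$$\|x_n-x\|^2-\|x_{n+1}-x\|^2=2\langle x_{n+1}-x_n,x-x_{n+1}\rangle+\|x_{n+1}-x_n\|^2. \tag{5}$$

**Step 3: weak convergence.** The set $E=\bigcap_n\Omega_n$ is nonempty by (A). For $x\in E$, (3) with $\delta=0$ shows that $\{\|x_n-x\|\}$ is nonincreasing. Hence $\{x_n\}$ is bounded.

Each $\Omega_m$ is weakly closed and contains $x_n$ for all $n\ge m$, so the limit of any weakly convergent subsequence belongs to $E$. If $a$ and $b$ are two such limits, then

$$2\langle x_n,b-a\rangle=\|x_n-a\|^2-\|x_n-b\|^2+\|b\|^2-\|a\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle a,b-a\rangle=\langle b,b-a\rangle$, that is, $a=b$. Since bounded sequences in $X$ have weakly convergent subsequences, $\{x_n\}$ converges weakly to some $\hat x\in E$.

**Step 4: weak efficiency of the limit.** Suppose that $F(x)\prec_C F(\hat x)$ for some $x$. Then $C$ contains a closed ball of radius $\delta>0$ centered at $F(\hat x)-F(x)$. As $\|e_n\|=1$ and $\hat x\in E$,

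$$F(x)+\delta e_n\preceq_C F(\hat x)\preceq_C F(x_{n+1})\qquad\text{for all }n .$$

Summing the inequalities given by (3), we find $2\delta\sum_n1/\alpha_n\le\|x_0-x\|^2$, a contradiction. □

**Remark 1.** For $\delta=0$, inequality (4) says that $x_{n+1}$ is the orthogonal projection of $x_n$ onto $\Omega_{n+1}$, whichever weakly efficient point of the subproblem is chosen. The scalar case of this fact is well known; see, for instance, [8].

The same proof describes what happens without (A), a question addressed in Propositions 2 and 3 of [5].

**Proposition 1.** *Let $\{x_n\}$ be generated by **ALG1**, under all the hypotheses of Theorem 2 except (A).*

1. *Either $\{x_n\}$ converges weakly to a weakly efficient point, or $\|x_n\|\to\infty$.*
2. *If $y\in Y$ is a cluster point of $\{F(x_n)\}$ in the norm topology, then no $x\in X$ satisfies $F(x)\prec_C y$.*

*Proof.* Both claims are clear if the stopping rule applies, so assume that it does not.

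1. If $\|x_n\|\not\to\infty$, some subsequence converges weakly, and its limit lies in $E$ as in Step 3. Thus $E\ne\emptyset$, which is all that (A) was used for.

2. Since $\{F(x_n)\}$ is nonincreasing for $\preceq_C$ and $C$ is closed, $y\preceq_C F(x_n)$ for all $n$. Step 4 then applies with $y$ in place of $F(\hat x)$. □

## 4 The inexact proximal algorithm

In addition to $\{\alpha_n\}$ and $\{e_n\}$, fix a tolerance $\sigma\ge0$ and unit vectors $z_n\in C^+$. Put

$$f_n=\langle F(\cdot),z_n\rangle+I_{\Omega_n},\qquad \gamma_n=\alpha_n\langle e_n,z_n\rangle,$$

and note that $\gamma_n>0$ by (b). The algorithm **ALG2** of [5], stated there for $\sigma<1$, has the same initialization and stopping rule as **ALG1**.

**Iterative step:** If $x_n$ is not weakly efficient, $x_{n+1}$ is any point such that, for some $\varepsilon_n\ge0$,

$$\gamma_n(x_n-x_{n+1})\in\partial_{\varepsilon_n}f_n(x_{n+1}),\qquad \varepsilon_n\le\sigma\frac{\gamma_n}{2}\|x_{n+1}-x_n\|^2. \tag{6}$$

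**Theorem 3.** *Under the hypotheses of Theorem 2, and for any $\sigma\in[0,1]$, **ALG2** is well defined, and every sequence that it generates converges weakly to a weakly efficient point.*

*Proof.* **Step 1: the iterates exist.** Theorem 1, applied to $f_n$, $x_n$ and $\gamma_n$, gives a point satisfying (6) with $\varepsilon_n=0$. Any $x_{n+1}$ satisfying (6) has $f_n(x_{n+1})<+\infty$, and so lies in $\Omega_n$. As before, we may assume that the stopping rule never applies.

**Step 2: proof of (3).** Suppose that $\delta\ge0$ and $F(x)+\delta e_n\preceq_C F(x_{n+1})$. Then $x$ and $x_{n+1}$ both belong to $\Omega_n$. Applying $z_n$ and then (6), we get

$$\delta\langle e_n,z_n\rangle\le f_n(x_{n+1})-f_n(x)\le\gamma_n\langle x_{n+1}-x_n,x-x_{n+1}\rangle+\sigma\frac{\gamma_n}{2}\|x_{n+1}-x_n\|^2 .$$

Multiply by $2/\gamma_n$. The left side becomes $2\delta/\alpha_n$. Since $\sigma\le1$, the right side becomes at most the right side of (5). This proves (3).

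**Steps 3 and 4.** In the proof of Theorem 2, these steps use only two properties of the algorithm, namely (3) and $x_{n+1}\in\Omega_n$. Both have just been verified. □

For the same reason, Proposition 1 holds for **ALG2** with $\sigma\in[0,1]$.

## 5 Final remarks

**Remark 2.** Step 4 has a quantitative form. Let $F$ be proper, $C$-convex and positively lower semicontinuous, and let $\{x_n\}$ be generated by **ALG1**, or by **ALG2** with $\sigma\le1$. Then, for all $N\ge1$ and $x\in\mathrm{dom}(F)$,

$$\mathrm{dist}\big(F(x_N)-F(x),\,Y\setminus C\big)\le\frac{\|x_0-x\|^2}{2\sum_{n=0}^{N-1}1/\alpha_n}. \tag{7}$$

Indeed, suppose that the left side exceeds some $\delta>0$. Then $x_N$ is not weakly efficient, so $x_1,\dots,x_N$ were all produced by iterative steps. Moreover, $F(x)+\delta e_n\preceq_C F(x_N)\preceq_C F(x_{n+1})$ for $n<N$. Summing (3) over these indices shows that $\delta$ is at most the right side of (7).

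For $Y=\mathbb{R}$ and exact steps, (7) is Güler's estimate [9]. For $C=\mathbb{R}^m_+$ with the Euclidean norm, its left side is the positive part of the smallest coordinate of $F(x_N)-F(x)$. That smallest coordinate is the quantity bounded in [15] for the proximal gradient method.

**Remark 3.** As is known from the scalar theory, the condition $\sum_n1/\alpha_n=\infty$ cannot be omitted. Suppose that $s=\sum_n1/\alpha_n$ is finite, and take $X=Y=\mathbb{R}$, $C=\mathbb{R}_+$, $F(x)=|x|$ and $x_0>s$. Condition (A) holds, but **ALG1** gives $x_{n+1}=x_n-1/\alpha_n$, and the limit $x_0-s$ is not a minimizer.

**Remark 4.** The completeness of $Y$ is never used. For **ALG1**, the dual space enters only through the existence of the iterates and the closedness of the sets $\Omega_n$. Steps 2, 3 and 4 take place entirely in $X$ and $Y$.
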